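# Truncation Bias of Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

*Suppose that parses of total probability at most ε are removed from a proper probabilistic context-free grammar (PCFG), and that its production probabilities are reassigned by relative weighted frequency on the finitely many parses that remain. Chi (1999) proved that the new probabilities converge to the old ones as ε → 0, and his argument bounds the total variation error by $O(\sqrt\varepsilon)$. We determine how far this can be improved, for small ε and grammars without null or unit productions. If the retained sentences have at most $n\ge4$ words, the worst error over all PCFGs is $\varepsilon\min\{n,\sqrt{n\log(1+1/(n\varepsilon))}\}$, up to absolute constants. If the retained parses have at most $k$ branches, it is $\varepsilon\sqrt k\log(1+1/\sqrt{k\varepsilon})$. Both lower bounds are attained by length cutoffs in unambiguous grammars. For a fixed PCFG, we also find the worst-case order of the error in each production probability less than one whose left-hand symbol can occur arbitrarily often. It is $\varepsilon\log(1/\varepsilon)$ if the symbol has finite mean frequency, and $\varepsilon^{2^{d-1}}$ if it has critical depth $d\ge1$.*

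## 1. Introduction

This article gives lower bounds, and upper bounds that match them, on the bias of a PCFG fitted to a truncated version of its own distribution. We begin by describing the problem and the results.

### 1.1 Approximation from a Finite Set of Parses

Let $p$ be a proper PCFG distribution, and let $\Omega'$ be a finite set of parses with $p(\Omega')\ge1-\varepsilon$. Write $f(\cdot\,;\tau)$ for the frequency of a rule or a symbol in the parse $\tau$. The relative weighted frequency method assigns

$$\hat p(A\to\alpha)=\frac{E_p[f(A\to\alpha;\tau)\mid\tau\in\Omega']}{E_p[f(A;\tau)\mid\tau\in\Omega']}.\tag{1}$$

This is the large-sample limit of the maximum-likelihood estimate when parses outside $\Omega'$ are discarded. Discarding data is common. In grammar induction, for example, one often keeps only short sentences (Klein and Manning 2004).

Chi (1999, Proposition 9) introduced (1) to handle PCFGs with infinite mean frequencies. He proved that $\hat p\to p$ as $\Omega'$ increases to the set of all parses. He states no rate, but his Kullback-Leibler argument gives a total variation error of $O(\sqrt\varepsilon)$. We know of no better published bound. Later work concerns properness and cross-entropy (Nederhof and Satta 2006; Corazza and Satta 2006) or sampling error (Chi 2004; Cohen and Smith 2012).

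The truncated distribution is itself within $\varepsilon$ of $p$. The question is therefore how much the fitting of a grammar can magnify the damage done by truncation.

### 1.2 Sentence Length and Width of Parses

The **width** of a parse is its number of branches, that is, of nonterminal nodes with no nonterminal daughter. Define

$$\Phi(\varepsilon,k)=\varepsilon\sqrt k\,\log\Big(1+\frac1{\sqrt{k\varepsilon}}\Big),\qquad 
\Psi(\varepsilon,n)=\varepsilon\min\Big\{n,\sqrt{n\log\Big(1+\frac1{n\varepsilon}\Big)}\Big\}.$$

Both are at most $\sqrt\varepsilon$. Let $\varepsilon\le1/22$. Propositions 1 and 2 show that the largest possible total variation error has order $\Phi(\varepsilon,k)$ when the retained parses have width at most $k$. It has order $\Psi(\varepsilon,n)$ when the retained sentences have at most $n\ge4$ words. The constants are absolute. In particular, the upper bounds need no assumption on the size of the grammar, its branching rate, or the discarded parses.

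Thus $\sqrt\varepsilon$ cannot be improved in general, even for a plain length cutoff. It can be replaced by $o(\sqrt\varepsilon)$ exactly when the bound on length or width is $o(1/\varepsilon)$. For linear grammars, whose parses have width one, the worst error has order $\varepsilon\log(1/\varepsilon)$. The lower bounds concern the estimator (1), not all possible estimators.

Stability under deletion of a small probability mass is called resilience by Steinhardt, Charikar, and Valiant (2018). The closest total variation results we know are algorithmic, and they allow insertions as well as deletions. Diakonikolas et al. (2016) learn arbitrary binary product distributions with error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. Cheng et al. (2018) learn Bayesian networks of known structure with error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. Their constant depends on lower bounds for the conditional probabilities and for the probabilities of parent configurations.

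### 1.3 Rates for a Fixed PCFG

The examples behind the lower bounds vary with $\varepsilon$. In Proposition 3 we fix $p$, as Chi does, and consider a rule $A\to\alpha$ of probability less than one. Suppose $f(A;\tau)$ is unbounded. If its mean is finite, the worst error in (1) has order $\varepsilon\log(1/\varepsilon)$. Otherwise the order is one of

$$\varepsilon,\ \varepsilon^2,\ \varepsilon^4,\ \varepsilon^8,\ \ldots,$$

according to the number of critical components on the way from the start symbol to $A$. Measured against the discarded mass, convergence is therefore fastest in the infinite-mean case that motivated (1).

### 1.4 Summary

Section 2 fixes notation and records the $\sqrt\varepsilon$ bound. Section 3 constructs the examples. Section 4 proves the matching upper bounds by cutting derivations into runs of a Markov chain. Section 5 treats fixed PCFGs.

## 2. Notations and Definitions

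**Definition 1**
Let $(N,T,R,S)$ be a finite context-free grammar without null or unit productions, in which every nonterminal occurs in some parse. Let $\Omega$ be its set of finite parses, and $R_A$ the set of rules with left side $A$. Production probabilities $p$ impose $p(\tau)=\prod_r p(r)^{f(r;\tau)}$. We always assume that $p(r)>0$ for all $r$ and that $p$ is proper, i.e., $p(\Omega)=1$.

The length of a parse is the length of its yield. A parse of length $n$ has width at most $n$ and fewer than $2n$ nonterminal nodes.

**Definition 2**
Let $0<\varepsilon\le1/2$. An **ε-truncation** of $p$ is a probability distribution $W$ with finite support $\Lambda\subset\Omega$ such that $(1-\varepsilon)W(\tau)\le p(\tau)$ for all $\tau$. Put

$$\hat F(r)=\sum_\tau W(\tau)f(r;\tau),\qquad \hat F(A)=\sum_{r\in R_A}\hat F(r),\qquad \hat p(r)=\frac{\hat F(r)}{\hat F(A)}\quad(r\in R_A).$$

If $\hat F(A)=0$, set $\hat p=p$ on $R_A$. The choice $W=p(\cdot\mid\Omega')$ gives (1). It is a **length cutoff** if $\Omega'$ consists of all parses up to some length.

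We write $\|p-q\|=\frac12\sum_\tau|p(\tau)-q(\tau)|$, and $D(\cdot\|\cdot)$ for the Kullback-Leibler divergence. Expectation under $p$ is denoted by $E$, and $E[g;\Omega']$ means $E[g1_{\Omega'}]$. Logarithms are natural unless a base is shown.

**Theorem 1: (Chi 1999, Propositions 1 and 3)**
The distribution $\hat p$ is proper, and $E_{\hat p}f(r;\tau)=\hat F(r)$ for every rule $r$.

Here Chi's results are applied to the subgrammar of rules that occur in $\Lambda$. The next lemma is a quantitative form of the argument for his Proposition 9.

**Lemma 1**
Let $D_A=\sum_{r\in R_A}\hat p(r)\log(\hat p(r)/p(r))\ge0$. For every ε-truncation,

$$D(\hat p\|p)=\sum_A\hat F(A)D_A\le2\varepsilon,\qquad \|\hat p-p\|\le\sqrt\varepsilon .$$

**Proof**
By Theorem 1,

$$D(\hat p\|p)=\sum_r\hat F(r)\log\frac{\hat p(r)}{p(r)}=D(W\|p)-D(W\|\hat p)\le-\log(1-\varepsilon)\le2\varepsilon.$$

Pinsker's inequality gives the second assertion. □

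## 3. Lower Bounds from Length Cutoffs

A rare parse with many occurrences of a symbol can influence that symbol's rules as much as all the common parses together. A bias created in the rare parses is then passed on to the common ones. Our construction does this simultaneously for several symbols, whose frequencies decrease geometrically.

Let $\sigma_m$ be a sum of $m$ independent fair signs.

**Lemma 2**
For positive integers $L$ and $m$, $\Pr(\sigma_{Lm}\ge L\sqrt m/2)\ge11^{-L}$.

**Proof**
We have $E\sigma_m^2=m$ and $E\sigma_m^4\le3m^2$, so the Paley-Zygmund inequality gives $\Pr(\sigma_m^2\ge m/4)\ge3/16$. By symmetry, $\Pr(\sigma_m\ge\sqrt m/2)\ge3/32>1/11$. Apply this to $L$ independent blocks. □

**Lemma 3**
Let $k,J\ge1$ be integers and $t>0$. Suppose $u=\Pr(\sigma_{kJ}\ge t)\ge2^Jk\varepsilon$. Then there is an unambiguous PCFG, with parses of width at most $k$ and length at most $2J(k+1)$, and a length cutoff that removes mass exactly $\varepsilon$ and gives

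$$\|\hat p-p\|\ge\varepsilon t/4 .$$

**Proof**
Put $\eta=\varepsilon/u\le2^{-J}/k$. Take the following rules, where $1\le j\le J$ and $A_0$ stands for the empty string.

| Rule | Probability |
|---|---|
| $S\to \mathtt cA_j$ | $2^{-j}$ |
| $S\to \mathtt c^{2J}(A_J)^k$ | $\eta$ |
| $S\to \mathtt c$ | $2^{-J}-\eta$ (omitted if zero) |
| $A_j\to \mathtt{aa}A_{j-1}$ | $1/2$ |
| $A_j\to \mathtt bA_{j-1}$ | $1/2$ |

The grammar is unambiguous and nonrecursive. Call a parse *rare* if it begins with the second rule. Give each $\mathtt a$-rule the sign $+1$ and each $\mathtt b$-rule the sign $-1$. A rare parse contains $kJ$ signs. If their sum is $\sigma$, its length is $2J+(3kJ+\sigma)/2$.

Remove the rare parses with $\sigma\ge t$. Their mass is $\eta u=\varepsilon$. The shortest rare parse is retained and has length at least $2J+1$, while parses that are not rare have length at most $2J+1$. So this removal is a length cutoff.

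Under $p$, the two rules of $A_j$ have the same mean frequency. The $kJ$ signs of a removed parse are exchangeable. Hence

$$(1-\varepsilon)\big[\hat F(A_j\to \mathtt bA_{j-1})-\hat F(A_j\to \mathtt{aa}A_{j-1})\big]\ge\varepsilon t/J,$$

whereas

$$(1-\varepsilon)\hat F(A_j)\le Ef(A_j;\tau)=\sum_{i=j}^J2^{-i}+k\eta\le2^{1-j}.$$

Also $\hat p(S\to\mathtt cA_j)\ge2^{-j}$. Therefore

$$\hat p(\text{yield begins with }\mathtt{cb})-\hat p(\text{yield begins with }\mathtt{ca})\ge\sum_{j=1}^J2^{-j}\,\frac{\varepsilon t/J}{2^{1-j}}=\frac{\varepsilon t}2 .$$

The same difference is zero under $p$, which proves the lemma. □

**Proposition 1**
Let $0<\varepsilon\le1/22$.

1. For every integer $k\ge1$, some unambiguous PCFG with parses of width at most $k$ has a length cutoff that removes mass $\varepsilon$ and gives $\|\hat p-p\|\ge\Phi(\varepsilon,k)/70$.
2. For every integer $n\ge4$, some unambiguous PCFG with parses of length at most $n$ has a length cutoff that removes mass $\varepsilon$ and gives $\|\hat p-p\|\ge\Psi(\varepsilon,n)/70$.

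**Proof**
In each application of Lemma 3 below, its hypothesis follows from Lemma 2.

First take $J=1$, width $k_0=\lfloor1/(22\varepsilon)\rfloor\ge1/(44\varepsilon)$, and $t=\sqrt{k_0}/2$. The error is at least

$$\varepsilon\sqrt{k_0}/8\ge\sqrt\varepsilon/54.\tag{2}$$

For item 1, if $k\varepsilon>1/22$, then $k_0\le k$ and (2) suffices. Otherwise take $J=\lfloor\log_{22}(1/(k\varepsilon))\rfloor\ge1$ and $t=J\sqrt k/2$. Then $u\ge11^{-J}\ge2^Jk\varepsilon$, so the error is at least $\varepsilon J\sqrt k/8$. This is enough, because

$$\log(1+1/\sqrt{k\varepsilon})\le\log(1+22^J)\le J\log23.$$

For item 2, let $K=\lfloor n/2\rfloor-1\ge n/5$. With $J=1$ and $k\le K$, all lengths are at most $n$. If $K\varepsilon>1/22$, use (2). Otherwise put

$$L=\min\{K,\lfloor\log_{22}(1/(K\varepsilon))\rfloor\},\qquad k=L\lfloor K/L\rfloor,\qquad t=\sqrt{kL}/2 .$$

Then $u\ge11^{-L}\ge2k\varepsilon$. Moreover $k\ge n/10$ and $L\ge\frac17\min\{n,\log(1+1/(n\varepsilon))\}$. The error is at least $\varepsilon\sqrt{kL}/8\ge\Psi(\varepsilon,n)/(8\sqrt{70})$. □

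If general sets $\Omega'$ are allowed, one grammar with three nonterminals already exhibits the square root. Let $\varepsilon=1/m$ for an integer $m\ge2$, and take

$$S\to\mathtt cA\mid\mathtt dB,\qquad B\to AB\mid\mathtt d,\qquad A\to\mathtt a\mid\mathtt b,$$

with $p(S\to\mathtt dB)=p(B\to\mathtt d)=\varepsilon$ and $p(A\to\mathtt a)=1/2$. Remove the parses that contain $B$ and have more $\mathtt a$'s than $\mathtt b$'s. Their mass is at most $\varepsilon/2$.

A tree rooted in $B$ contains at least $m$ copies of $A$ with probability $(1-1/m)^m\ge1/4$. By Lemma 2, the removal therefore leaves an expected excess of $\mathtt b$'s of at least $\varepsilon\sqrt m/88$. Since $Ef(A;\tau)\le2$, a sufficiently large finite subset of the remaining parses has mass at least $1-\varepsilon$ and gives $\hat p(A\to\mathtt b)\ge1/2+\sqrt\varepsilon/400$.

## 4. Matching Upper Bounds

We now show that no PCFG behaves worse than the examples of Proposition 1, up to a constant factor.

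**Proposition 2**
There is an absolute constant $C$ such that the following hold for every proper PCFG and every ε-truncation with $\varepsilon\le1/2$.

1. If all parses in $\Lambda$ have width at most $k$, then $\|\hat p-p\|\le C\,\Phi(\varepsilon,k)$.
2. If all parses in $\Lambda$ have length at most $n$, then $\|\hat p-p\|\le C\,\Psi(\varepsilon,n)$.

Throughout the section, the parses in $\Lambda$ have width at most $k$. For item 2 we take $k=n$. We shall bound the error by a square function, and the square function by the correlation between the discarded mass and a martingale with exponential tails.

### 4.1 Strands

Let $r_1,r_2,\ldots$ be the rules of the leftmost derivation of a random parse, and $A_1,A_2,\ldots$ their left sides. Call a rule *closing* if its right side contains no nonterminal. Cutting the sequence after each closing rule divides it into **strands**. The number of strands is the width of the parse.

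Given the derivation before it, a strand is a *run* of the following Markov chain. At $A$, choose $r\in R_A$ with probability $p(r)$. Stop if $r$ is closing, and otherwise move to the first nonterminal on its right side. The chain is finite and, by properness, stops almost surely. So the length of a run has finite moments.

Let $\kappa$ be the time at which the $k$th strand ends, or the derivation ends if that is earlier. Then $E\kappa<\infty$. Let $F(r)$ and $F(A)$ be the expected numbers of times $t\le\kappa$ with $r_t=r$ and with $A_t=A$. Thus $F(r)=F(A)p(r)$ for $r\in R_A$.

Let $\mu(A)$ be the expected number of strands, among the first $k$, that start at $A$. Write $E_A$ for expectation over a run from $A$, and $E_\mu=\sum_A\mu(A)E_A$. Under these two symbols, $t$ indexes the steps of a single run. Thus $E_\mu g$ is the expected sum of $g$ over the first $k$ strands. For $g\ge0$, the Markov property gives

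$$E_\mu\sum_tg(r_t,r_{t+1},\ldots)=\sum_A\sum_{r\in R_A}F(r)\,E_A[g\mid r_1=r].\tag{3}$$

The discarded fraction of a parse is $b(\tau)=1-(1-\varepsilon)W(\tau)/p(\tau)$. It satisfies $0\le b\le1$ and $Eb=\varepsilon$, and it equals one outside $\Lambda$. For $r\in R_A$, define

$$\varphi(r)=\frac{E[\,b\cdot\#\{t\le\kappa:r_t=r\}]}{F(r)},\qquad\varphi(A)=\sum_{r\in R_A}p(r)\varphi(r),\qquad\gamma(r)=\varphi(r)-\varphi(A).$$

All three are taken to be zero if $F(A)=0$. A parse in $\Lambda$ is complete at time $\kappa$, so $(1-\varepsilon)\hat F(r)=F(r)(1-\varphi(r))$. Consequently,

$$\frac{\hat p(r)}{p(r)}=1-\frac{\gamma(r)}{1-\varphi(A)}\qquad\text{if }\varphi(A)<1.\tag{4}$$

The square function we need is $\sqrt V$, where $V=\sum_{t\le\kappa}\gamma(r_t)^2$.

### 4.2 Exponential Estimates

The next two lemmas use classical supermartingale arguments. The first is a relative of Khas'minskii's lemma on additive functionals.

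**Lemma 4**
For $a:N\to[0,\infty)$, let

$$U(A)=1+E_A\sum_ta(A_t),\qquad Z=\sum_{t\le\kappa}\frac{a(A_t)}{U(A_t)}.$$

Then $Ee^{Z/k}\le1+\frac1k\sum_AF(A)a(A)$.

**Proof**
Set $U=1$ once a run has stopped. After one step from $A$, the mean of $U$ is

$$U(A)-a(A)\le U(A)e^{-a(A)/U(A)}.$$

Hence $U(A_{t+1})\exp\sum_{i\le t}a(A_i)/U(A_i)$ is a supermartingale along a run. By Fatou's lemma, $E_A\exp\sum_ta(A_t)/U(A_t)\le U(A)$.

Let $Z_j$ be the contribution of the $j$th strand to $Z$, or zero if there is no such strand. By convexity,

$$Ee^{Z/k}-1\le\frac1k\sum_{j=1}^kE(e^{Z_j}-1)\le\frac1k\sum_A\mu(A)(U(A)-1)=\frac1k\sum_AF(A)a(A).\qquad\square$$

**Lemma 5**
Let $H$ be the value, at an almost surely finite stopping time, of a martingale that starts at zero and has increments bounded by 2 in absolute value. Let $Z$ be at least the sum of the conditional variances up to that time. For $0\le\theta\le1/4$,

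$$E\cosh\theta H\le Ee^{4\theta^2Z}.$$

If in addition $Z\le m$, then $E\cosh\theta H-1\le(e^{4\theta^2m}-1)EZ/m$.

**Proof**
Since $e^x\le1+x+x^2$ for $|x|\le1$, an increment $\xi$ with conditional variance $v$ satisfies $E[e^{\pm2\theta\xi}\mid\text{past}]\le e^{4\theta^2v}$. Thus $Ee^{\pm2\theta H-4\theta^2Z}\le1$. By the Cauchy-Schwarz inequality,

$$Ee^{\pm\theta H}\le(Ee^{4\theta^2Z})^{1/2}\le Ee^{4\theta^2Z}.$$

The last assertion follows from convexity of the exponential on $[0,m]$. □

### 4.3 Reduction to the Square Function

Formula (4) is of little use for symbols that lose most of their occurrences. Let $N_0=\{A:\varphi(A)>1/2\}$, and let $\pi$ be the probability that $A_t\in N_0$ for some $t\le\kappa$.

**Lemma 6**
$\pi\le10k\varepsilon$.

**Proof**
For $A\in N_0$, let $a(A)$ be the probability that a run from $A$ never returns to $N_0$. Put $a=0$ elsewhere. Decomposing a run at its last visit to $N_0$ shows that $U(A)-1$ is the probability that a run from $A$ meets $N_0$. Hence $U\le2$, and $h=\sum_AF(A)a(A)\ge\pi$. Furthermore,

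$$E[bZ]=\sum_AF(A)\varphi(A)\frac{a(A)}{U(A)}\ge\frac h4 .$$

Apply Jensen's inequality to the probability distribution $bp/\varepsilon$, and then Lemma 4:

$$e^{h/(4k\varepsilon)}-1\le\frac1\varepsilon E[b(e^{Z/k}-1)]\le\frac h{k\varepsilon}.$$

Since $e^x-1>4x$ for $x\ge5/2$, we get $h\le10k\varepsilon$. □

**Theorem 2: (Davis 1970)**
There is an absolute constant $C_D$ such that every martingale with $H_0=0$ satisfies

$$E\sup_t|H_t|\le C_DE\Big(\sum_t(H_t-H_{t-1})^2\Big)^{1/2}.$$

**Lemma 7**
For an absolute constant $C$, $\ \|\hat p-p\|\le C\big(E\sqrt V+\min\{\sqrt\varepsilon,\varepsilon\sqrt k\}\big)$.

**Proof**
Let $p'$ agree with $p$ on the rules of symbols in $N_0$, and with $\hat p$ on all other rules. We use only $p'(\Omega)\le1$, not properness. By (4), $|p'(r)/p(r)-1|\le2|\gamma(r)|$.

The product $L_t=\prod_{i\le\min(t,\kappa)}p'(r_i)/p(r_i)$ is a nonnegative martingale. Let $\nu$ be the earlier of $\kappa$ and the first time that $L_t\ge2$. Up to time $\nu$, the increments have absolute value at most $4|\gamma(r_t)|$. Also $(1-L_\kappa)^+\le|L_\nu-1|$.

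Parses of width at most $k$ satisfy $p'(\tau)=p(\tau)L_\kappa$, and the others have mass at most $\varepsilon$. By Theorem 2,

$$\eta:=\sum_\tau(p(\tau)-p'(\tau))^+\le\varepsilon+4C_DE\sqrt V.\tag{5}$$

Let $\Omega_0$ be the set of parses containing a symbol of $N_0$. Then $p(\Omega_0)\le\pi+\varepsilon$. Because $p'(\Omega)\le1$, we have $\sum(p'-p)^+\le\eta$, and so $p'(\Omega_0)\le\pi+\varepsilon+\eta$. By Jensen's inequality, Theorem 1, and Lemma 1,

$$\sum_\tau\big(\sqrt{p'}-\sqrt{\hat p}\big)^2\le-2\log\sum_\tau\sqrt{p'\hat p}\le D(\hat p\|p')=\sum_{A\in N_0}\hat F(A)D_A\le2\varepsilon .$$

Outside $\Omega_0$ we have $p'=\hat p$. On $\Omega_0$ use $(p'-\hat p)^+\le2\sqrt{p'}\,|\sqrt{p'}-\sqrt{\hat p}|$ and the Cauchy-Schwarz inequality. This gives

$$\|\hat p-p\|=\sum_\tau(p-\hat p)^+\le\eta+2\sqrt{2\varepsilon(\pi+\varepsilon+\eta)}.$$

The lemma follows from (5), $2\sqrt{\varepsilon\eta}\le\varepsilon+\eta$, and $\pi\le\min\{1,10k\varepsilon\}$. □

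### 4.4 A Test Function on Rules

The next lemma is the main step. It produces a function of single rules that detects the square function and has variances of the kind controlled by Lemma 4.

**Lemma 8**
There are functions $\psi:R\to[-1,1]$ and $a:N\to[0,\infty)$ such that, with $U$ as in Lemma 4,

$$\sum_AF(A)a(A)\le2,\qquad\sum_{r\in R_A}p(r)\psi(r)^2\le\frac{a(A)}{U(A)},\qquad E\sqrt V\le16\sum_rF(r)\gamma(r)\psi(r).$$

**Proof**
If $V=0$ almost surely, take both functions to be zero. Otherwise, for $\lambda>0$, put $\delta(r)=\gamma(r)/\lambda$. Along a run, define

$$Y_t=\Big(1+\sum_{i\ge t}\delta(r_i)^2\Big)^{1/4},$$

so that $Y_t=1$ after the last step. By continuity, we can choose $\lambda$ with

$$E_\mu(Y_1^2-1)=1.\tag{6}$$

The function $\sqrt{1+x}-1$ is subadditive. Summing over strands gives $E\sqrt{1+V/\lambda^2}-1\le1$, and hence

$$E\sqrt V\le2\lambda.\tag{7}$$

For $r\in R_A$, define in turn

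$$y(r)=E_A[Y_1^{-3}\mid r_1=r],\qquad z(r)=\delta(r)^2y(r),\qquad a(A)=\sum_{r\in R_A}p(r)z(r),$$

$$m(r)=U(A)+z(r),\qquad\psi(r)=\delta(r)\sqrt{y(r)/m(r)}.$$

Then $\psi(r)^2=z(r)/(U(A)+z(r))$. This gives $|\psi|\le1$ and the second assertion.

Let $x_t=\delta(r_t)^2Y_t^{-3}$ and $X=\sum_tx_t$. Since

$$\delta(r_t)^2=Y_t^4-Y_{t+1}^4\le4Y_t^3(Y_t-Y_{t+1}),$$

we have $X\le4(Y_1-1)$. Both $2(Y_1-1)$ and $(Y_1-1)^2$ are at most $Y_1^2-1$. So (6) yields $E_\mu X\le2$ and $E_\mu X^2\le16$. By (3) and Jensen's inequality,

$$\sum_AF(A)a(A)=E_\mu X\le2,\qquad\sum_rF(r)z(r)^2\le E_\mu\sum_tx_t^2\le16.\tag{8}$$

This proves the first assertion.

Next we bound $I=\sum_AF(A)a(A)(U(A)-1)$ by the classical energy argument for compensators (see Garsia 1973). Put $Q=\sum_ta(A_t)$. Since $U(A)-1=E_AQ=E_AX$, the Markov property gives two expressions for $I$:

$$I=E_\mu\sum_ta(A_t)\sum_{i\ge t}a(A_i)\ge\tfrac12E_\mu Q^2,\qquad I=E_\mu\sum_ta(A_t)\sum_{i\ge t}x_i\le E_\mu[QX].$$

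By the Cauchy-Schwarz inequality, $I\le4\sqrt{2I}$. As $I$ is finite, $I\le32$. Together with (8), this gives

$$\sum_rF(r)z(r)m(r)\le2+32+16=50.\tag{9}$$

Finally, $\delta(r_t)^2Y_t^{-2}\ge Y_t^2-Y_{t+1}^2$. Using (6), (3), Jensen's inequality, and Hölder's inequality, in that order, we obtain

$$\begin{aligned}1&\le E_\mu\sum_t\delta(r_t)^2Y_t^{-2}\le\sum_rF(r)\delta(r)^2y(r)^{2/3}\\&\le\Big(\sum_rF(r)\delta(r)\psi(r)\Big)^{2/3}\Big(\sum_rF(r)z(r)m(r)\Big)^{1/3}.\end{aligned}$$

By (9), $\sum_rF(r)\delta(r)\psi(r)\ge1/\sqrt{50}>1/8$. Multiply by $\lambda$ and use (7). □

**Proof of Proposition 2**
Take $\psi$ and $a$ from Lemma 8, and let $Z$ be as in Lemma 4. Define

$$H=\sum_{t\le\kappa}\Big(\psi(r_t)-\sum_{r\in R_{A_t}}p(r)\psi(r)\Big).$$

Then $H$ and $Z$ satisfy the hypotheses of Lemma 5, and $EH=0$. By the definition of $\varphi$,

$$E[bH]=\sum_rF(r)\gamma(r)\psi(r)\ge\tfrac1{16}E\sqrt V.$$

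The quantity $\min\{\sqrt\varepsilon,\varepsilon\sqrt k\}$ is at most $\Phi(\varepsilon,k)/\log2$. For $k=n$ it is also at most $\Psi(\varepsilon,n)/\log2$. By Lemma 7, it therefore suffices to bound $E[bH]$ by $8\Phi$ in item 1 and by $8\Psi$ in item 2.

If $x,y\ge0$ and $\cosh x-1\le y^2/2$, then $e^{x/2}-1\le2\sinh(x/2)\le y$. Hence Jensen's inequality for $bp/\varepsilon$ gives, for any integrable $G$ and $\theta>0$,

$$E\cosh\theta G-1\le\frac{\varepsilon y^2}2\quad\Longrightarrow\quad E[bG]\le\frac{2\varepsilon}\theta\log(1+y).\tag{10}$$

For item 1, take $\theta=1/(4\sqrt k)$. By Lemmas 5 and 4,

$$E\cosh\theta H\le Ee^{Z/(4k)}\le(1+2/k)^{1/4}\le1+\frac1{2k}.$$

Now (10) with $y=1/\sqrt{k\varepsilon}$ gives $E[bH]\le8\Phi(\varepsilon,k)$.

For item 2, stop the sums $H$ and $Z$ at time $\min(\kappa,2n)$, and call the results $H'$ and $Z'$. We have $H'=H$ on $\Lambda$, $b=1$ outside $\Lambda$, and $EH'=EH=0$. It follows that

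$$E[bH]=E[bH']\le4n\varepsilon.$$

Let $L=\log(1+1/(n\varepsilon))$. If $L>n/2$, this bound is already at most $8\Psi(\varepsilon,n)$. Otherwise take $\theta=\sqrt{L/(8n)}\le1/4$. Since $Z'\le2n$ and $EZ'\le2$, Lemma 5 gives $E\cosh\theta H'-1\le1/(n^2\varepsilon)$. Apply (10) with $y=\sqrt2/(n\varepsilon)$, noting that $\log(1+y)\le\sqrt2L$. We get $E[bH']\le8\varepsilon\sqrt{nL}=8\Psi(\varepsilon,n)$. □

## 5. Rates of Approximation for a Fixed PCFG

In this section $p$ is fixed, and the positive constants $c$ and $C$ may depend on it. The notation $\asymp$ means equality up to such constants.

The mean matrix $\mathbf M$ has as its $(A,B)$ entry the expected number of $B$'s produced by one rewriting of $A$. A **component** is a class of mutually reachable nonterminals, where each symbol is considered to reach itself. Let $\rho_K$ be the spectral radius of the block $\mathbf M_K$ of a component $K$. We use the extinction criterion for branching processes in the following form (Harris 1963, Chapter II).

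**Theorem 3**
Suppose all rules have positive probability and every nonterminal occurs in some finite parse. Then the PCFG is proper if and only if $\rho_K\le1$ for every component $K$.

Call $K$ critical if $\rho_K=1$ under $p$. The **critical depth** of $A$ is the largest number of critical components on a path from $S$ to $A$, counting the components of both ends. For a rule $r$, let

$$e_r(\varepsilon)=\sup\{|\hat p(r)-p(r)|:\ \Omega'\text{ finite},\ p(\Omega')\ge1-\varepsilon\},$$

with $\hat p$ given by (1).

**Proposition 3**
Let $r\in R_A$ satisfy $p(r)<1$, and suppose $f(A;\tau)$ is unbounded on $\Omega$. Let $d$ be the critical depth of $A$. Then $Ef(A;\tau)<\infty$ if and only if $d=0$. As $\varepsilon\to0$,

$$e_r(\varepsilon)\asymp\begin{cases}\varepsilon\log(1/\varepsilon)&\text{if }d=0,\\ \varepsilon^{2^{d-1}}&\text{if }d\ge1.\end{cases}$$

The three-nonterminal example in Section 3 shows that the constants must depend on the probabilities, and not only on the rules.

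Write $X=f(A;\tau)$ and $\beta=2^{-d}$. Dyadic exponents are well known for decomposable branching processes and algebraic generating functions (Foster and Ney 1976; Banderier and Drmota 2015). We prove the tail estimate because we need a version that is stable under perturbation.

**Lemma 9**
Let $d\ge1$. For $0<s\le1$ and $x\ge1$,

$$1-Ee^{-sX}\asymp s^\beta,\qquad p(X>x)\asymp x^{-\beta},\qquad E\min(X,x)\le Cx^{1-\beta}.$$

Moreover, $q(X>x)\le Cx^{-\beta}$ uniformly over proper systems of production probabilities $q$ in a neighborhood of $p$.

**Proof**
Let $u_B$ be the mean of $1-e^{-sX}$ under $q$ for a tree rooted in $B$, and let $u=0$ on terminals. Fix a component $K$ that reaches $A$. Let $v_K$ be $s1_{\{A\in K\}}$ plus the sum of $u_{B'}$ over the symbols $B'\notin K$ that occur in rules of $K$.

Conditioning on the first rule gives $u_B=(\mathbf M_Ku)_B-Q_B+P_B$ for $B\in K$. Here $\mathbf M_K$ is computed under $q$, and

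$$Q_B=\sum_\alpha q(B\to\alpha)\Big[\sum_{\alpha_i\in K}u_{\alpha_i}-1+\prod_{\alpha_i\in K}(1-u_{\alpha_i})\Big],$$

$$P_B=\sum_\alpha q(B\to\alpha)\prod_{\alpha_i\in K}(1-u_{\alpha_i})\Big[1-e^{-s1_{\{B=A\}}}\prod_{\alpha_i\notin K}(1-u_{\alpha_i})\Big].$$

Both quantities are nonnegative. Let $\nu$ be the normalized positive left Perron vector of $\mathbf M_K$, which is continuous in $q$. Then

$$(1-\rho_K(q))\,\nu\cdot u+\nu\cdot Q=\nu\cdot P.\tag{11}$$

We estimate the terms as follows.

- The $u_B$ with $B\in K$ are comparable to their maximum $u_K$, because $u_B\ge q(B\to\alpha)u_{\alpha_i}$.
- We always have $\nu\cdot P\le Cv_K$ and $\nu\cdot Q\le Cu_K^2$.
- For $q=p$ and small $s$, we have $\nu\cdot P\ge cv_K$, because every $u_B$ tends to zero with $s$.
- If $K$ is critical, some rule of $K$ produces at least two symbols of $K$. Otherwise $\mathbf M_K$ would be stochastic and no derivation from $K$ could end. The bracket of this rule in $Q_B$ is at least the product of two of the $u$'s, so $\nu\cdot Q\ge cu_K^2$.

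By Theorem 3, $\rho_K(q)\le1$. If $K$ is not critical, $\rho_K(q)$ stays bounded away from one for $q$ near $p$. So (11) gives $u_K\le C\sqrt{v_K}$ for critical $K$, and $u_K\le Cv_K$ otherwise. For $q=p$ and small $s$, the reverse inequalities hold as well, with other constants.

Induction over the components gives $u_S\le Cs^\beta$ uniformly in $q$, and $u_S\ge cs^\beta$ for $q=p$. The latter extends from small $s$ to all $s\le1$ by monotonicity.

Taking $s=1/x$ gives the upper tail bounds, and integrating gives the bound on $E\min(X,x)$. Finally,

$$cs^\beta\le sE\min(X,x)+p(X>x).$$

With $s=\eta/x$ for a small constant $\eta$, this gives the lower tail bound, since $\beta<1$. □

**Proof of Proposition 3**
Let $h(r')=\pm(1_{\{r'=r\}}-p(r))$ for $r'\in R_A$, and $h=0$ elsewhere. The sign is the same for all $r'$ and will be chosen later. Note that $h$ does not vanish on $R_A$. Put $H=\sum_{r'}h(r')f(r';\tau)$. Its partial sums along the leftmost derivation form a martingale, $|H|\le X$, and

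$$|\hat p(r)-p(r)|=\frac{|E[H;\Omega']|}{E[X;\Omega']}.\tag{12}$$

For lower bounds we may use an infinite set of mass at least $1-\varepsilon/2$ on which $X$ is integrable. Its large finite subsets approximate the ratio in (12).

*The case $d=0$.* Erase the nonterminals that do not reach $A$. What remains is a subcritical branching process with bounded offspring, whose total size has an exponential tail. Hence so does $X$, and $EH=0$. The numerator in (12) is at most $E[X;\Omega\setminus\Omega']\le C\varepsilon\log(1/\varepsilon)$. The denominator tends to $EX>0$, uniformly in $\Omega'$. This proves the upper bound.

For the lower bound, we find a partial derivation $B\Rightarrow^+\alpha B\alpha'$ that rewrites $A$ exactly once. If $A$ is recursive, follow a shortest cycle from $A$ to itself. If it is not, some rule of some symbol $B$ produces both a symbol in the component of $B$ and a second symbol that reaches $A$. Without such a rule, induction over the components would bound $X$. Lead the first symbol back to $B$, lead the second to $A$, and rewrite this $A$ once.

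Fix a partial derivation from $S$ to $B$. Let $\Gamma_j$ be the set of parses that begin with it and continue with $j$ repetitions of the loop just found. Then $p(\Gamma_j)=c\,\omega^j$, where $0<\omega<1$ by properness. The subtrees still to be generated contribute mean zero to $H$. Thus $E[H\mid\Gamma_j]=h_0+jh_1$ for constants $h_0$ and $h_1\ne0$.

Take the least $j$ with $p(\Gamma_j)\le\varepsilon/2$. Then $p(\Gamma_j)\asymp\varepsilon$ and $j\asymp\log(1/\varepsilon)$. Applying (12) to $\Omega\setminus\Gamma_j$ gives the lower bound.

*The case $d\ge1$, upper bound.* By Lemma 9, $EX=\infty$, and we can choose $x\asymp\varepsilon^{-1/\beta}$ with $p(X>x)\ge2\varepsilon$. Then $\hat F(A)\ge x\varepsilon$. By Pinsker's inequality and Lemma 1,

$$2|\hat p(r)-p(r)|^2\le D_A\le2/x .$$

This is the required bound, because $1/(2\beta)=2^{d-1}$.

*The case $d\ge1$, lower bound.* Let $q(r')=p(r')(1+\delta h(r'))$. We choose the sign of $h$ so that $q$ is proper for all small $\delta>0$. Among the blocks $\mathbf M_K$, only that of the component containing $A$ changes. If this component is not critical, either sign will do. If it is critical, let $w$ be its positive right Perron vector. Only one coordinate of $\mathbf M_Kw$ changes, and it is affine in $\delta$. For one of the signs we therefore have $\mathbf M_Kw\le w$, and Theorem 3 applies.

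Put $x=\delta^{-2}$ and $L=q(\tau)/p(\tau)$. Since $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$,

$$L\le\exp(\delta H-c_0X/x),\qquad c_0=\tfrac14\min_{R_A}h^2>0.\tag{13}$$

For a small constant $a>0$, let $\Omega_1=\{X\le ax\}$ and $\Gamma=\{ax<X\le x/a\}$. We make three estimates, valid for large $x$, with constants independent of $a$. First, by the properness of $q$ and Lemma 9,

$$E[L-1;\Omega_1\cup\Gamma]\ge-q(X>x/a)\ge-Ca^\beta x^{-\beta}.\tag{14}$$

Second, let $L'$ be the likelihood ratio of the first $\min(X,\lfloor ax\rfloor)$ rewritings of $A$. Then $EL'=1$, and $L'=L$ on $\Omega_1$. Since $\log L\le\delta H$ and $L'-1-\log L'\ge0$,

$$E[L-1-\delta H;\Omega_1]\le-E\log L'\le\delta^2E\min(X,ax)\le Ca^{1-\beta}x^{-\beta}.\tag{15}$$

The middle step uses $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$.

Third, (13) implies $L-1\le(e^{\delta H^+}-1)-(1-e^{-c_0X/x})$. Subtracting the contributions of $\Omega_1$ and $\{X>x/a\}$ from the first estimate of Lemma 9 gives

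$$E[1-e^{-c_0X/x};\Gamma]\ge(c-Ca^{1-\beta}-Ca^\beta)x^{-\beta}.\tag{16}$$

Now fix $a$ sufficiently small, and let later constants depend on it. Combining (14)–(16), we get for some $c_1>0$

$$\delta E[H;\Omega_1]+E[e^{\delta H^+}-1;\Gamma]\ge c_1x^{-\beta}.\tag{17}$$

It remains to replace the exponential by a linear term. Stop the martingale after $\lfloor x/a\rfloor$ rewritings of $A$, and apply Lemma 5 with $\theta=2\delta$, $m=x/a$, and $Z=\min(X,m)$. By Lemma 9,

$$E[\cosh2\delta H-1;\Gamma]\le C_1x^{-\beta}.$$

There is a constant $C_2$ such that, for all $y\ge0$,

$$e^y-1\le C_2y+\frac{c_1}{2C_1}(\cosh2y-1).$$

Therefore (17) yields

$$E[H;\Omega_1]+C_2E[H^+;\Gamma]\ge\tfrac12c_1x^{1/2-\beta}.$$

Let $\Omega_2=\Omega_1\cup(\Gamma\cap\{H>0\})$. Since $E[H^+;\Gamma]=E[H;\Omega_2]-E[H;\Omega_1]$, at least one $i\in\{1,2\}$ satisfies $|E[H;\Omega_i]|\ge cx^{1/2-\beta}$. For both values of $i$, Lemma 9 gives

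$$E[X;\Omega_i]\le Cx^{1-\beta},\qquad p(\Omega_i)\ge1-Cx^{-\beta}.$$

Choose $x$ so that $Cx^{-\beta}=\varepsilon/2$. By (12), $e_r(\varepsilon)\ge cx^{-1/2}\asymp\varepsilon^{2^{d-1}}$. □
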